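# How Far Can the Weights of Hotelling Tensor Deflation Grow?

Claude

*Autonomous unpublished manuscript*

**Résumé** – Appliquée à une matrice, la déflation de Hotelling fournit des poids décroissants en valeur absolue. Pour les tenseurs de tout ordre $d\ge3$, nous caractérisons les distributions limites des poids qui dépassent le premier.

**Abstract** – Applied to a matrix, Hotelling deflation returns weights of decreasing magnitude. For symmetric tensors of any order $d\ge3$, we characterize all limiting distributions of the weights that exceed the first one. In particular, the weights can grow by an arbitrarily large factor, and almost all of them can be nearly twice the first. For $t\ge2$, the fraction that are at least $t$ times the first never exceeds $6/(t^3-2)$, and this bound is optimal. All these behaviors occur in large spiked tensors with fixed rank and fixed correlations.

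## 1 Introduction

Many estimation problems in signal processing and machine learning amount to finding the terms of a symmetric decomposition $\sum_i\beta_ix_i^{\otimes d}$ from a noisy observation [1]. The simplest method goes back to Hotelling [5]: compute a best rank-one approximation, subtract it, and repeat. For matrices and orthogonally decomposable tensors [14], this recovers the terms in order of decreasing strength.

Correlated components change the picture. A deflation step may raise the rank [12], and the order of the steps matters outside a special class of tensors [9]. Seddik, Goulart and Guillaud [10] derived equations for the weights $\hat\lambda_i$ and alignments that deflation produces on a large symmetric tensor with correlated spikes; see [11] for the asymmetric case. For two spikes, they compare $\hat\lambda_1$ with the stronger component and $\hat\lambda_2$ with the weaker one.

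Yet the weights need not come out in that order. The cubic $x^3-3xy^2$ has maximum $1$ on the unit circle, and subtracting $x^3$ leaves a cubic with maximum $2/\sqrt3$. The triangle inequality only gives $|\hat\lambda_{i+1}|\le2|\hat\lambda_i|$. We therefore ask: *by how much, and how often, can the later weights exceed the first?*

Deflation is an instance of matching pursuit [8, 4], whose worst-case convergence rate was determined by Klusowski and Siegel [6], building on [7]. Their extremal example has decreasing weights and uses a dictionary designed for the purpose. We know of no earlier answer to our question, even for general dictionaries.

We show that one family of linear inequalities governs the distribution of the ratios $|\hat\lambda_i/\hat\lambda_1|$ above $1$, and that for every $d\ge3$ there is asymptotically no other constraint. Most of the work is in this converse. As in [7, 6], we first prescribe the inner products between residuals and abstract vectors. We then reproduce them with rank-one tensors, using a two-point inequality that tensorizes, in the manner of proofs of hypercontractivity [3]. A final perturbation makes every step an exact and unique best rank-one approximation.

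## 2 Spiked tensor and deflation

Fix $d\ge3$. For a real symmetric tensor $T$ of order $d$, let $T\cdot u^m$ be its $m$-fold contraction with $u$. Write $T(u)=T\cdot u^d$ and $\|T\|=\max_{\|u\|=1}|T(u)|$. Inner products of tensors are Frobenius inner products. We use Banach's theorem [2]:
$$|\langle T,u_1\otimes\cdots\otimes u_d\rangle|\le\|T\|\,\|u_1\|\cdots\|u_d\|. \tag{1}$$
In particular, the derivatives of $T(\cdot)$ on the unit ball are $O(\|T\|)$ in every dimension.

Starting from $S_1=S\ne0$, deflation computes
$$u_i\in\arg\max_{\|u\|=1}|S_i(u)|,\qquad \hat\lambda_i=S_i(u_i),\qquad S_{i+1}=S_i-\hat\lambda_iu_i^{\otimes d}.$$
The absolute value is immaterial for odd $d$. For even $d$, it is needed to obtain a best rank-one approximation.

The spiked model of [10], with weights of either sign, is
$$S=\sum_{i=1}^r\beta_ix_i^{\otimes d}+\frac1{\sqrt n}W,\qquad \alpha_{ij}=\langle x_i,x_j\rangle. \tag{2}$$
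Here the $x_i\in\mathbb R^n$ are unit vectors, and $W$ is the symmetrization of a tensor with independent standard Gaussian entries. There is a constant $C_d$ such that $\|W\|\le C_d\sqrt n$ with probability tending to one [13].

Our object of study is the *overshoot distribution* of the first $k$ steps,
$$\mu_k(S)=\frac1k\sum_{i=1}^k\delta_{\max(1,\,|\hat\lambda_i/\hat\lambda_1|)}.$$
For matrices it always equals $\delta_1$. We call a probability measure $\mu$ on $[1,\infty)$ *admissible* if
$$\int F_\ell\,d\mu\ge0\quad\text{for all }\ell\ge1,\qquad F_\ell(a)=a(2\ell-a)\mathbf 1_{a>\ell}. \tag{3}$$

Replacing $F_\ell$ by $\bar F_\ell(a)=a(2\ell-a)\mathbf 1_{a\ge\ell}$ gives an equivalent condition, because $\bar F_\ell\ge F_\ell$ and $\bar F_{\ell'}\to F_\ell$ as $\ell'\downarrow\ell$. Since $\bar F_\ell$ is upper semicontinuous and bounded above, the admissible measures form a weakly closed set.

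## 3 Main results

### 3.1 Constraints on the weights

**Theorem 3.1.** *For every $S\neq0$ and $k\ge1$, the measure $\mu_k(S)$ is admissible. Consequently, for every $t\ge2$,*
$$\frac1k\,\#\{i\le k:\ |\hat\lambda_i|\ge t|\hat\lambda_1|\}\le\frac6{t^3-2}. \tag{4}$$

*Proof.* Write $\hat\lambda_iu_i^{\otimes d}=a_ig_i$ with $a_i=|\hat\lambda_i|$ and $g_i=\pm u_i^{\otimes d}$, and normalize $a_1=1$. Then $\langle S_{i+1},g_i\rangle=0$ and $\|S_i\|_F^2-\|S_{i+1}\|_F^2=a_i^2$.

Fix $\ell\ge1$. The indices $i\le k$ with $a_i>\ell$ form intervals $\{s+1,\dots,e\}$ with $b:=a_s\le\ell$. For one such interval, put
$$T=S_s-S_{e+1}=\sum_{i=s}^ea_ig_i,\qquad h=\langle S_s,g_e\rangle=\langle T,g_e\rangle.$$
Telescoping gives $\sum_{i=s}^ea_i^2=2\langle S_s,T\rangle-\|T\|_F^2$. Since $\langle S_s,g_i\rangle\le b$ for all $i$,
$$h^2\le\|T\|_F^2\le b^2+\sum_{i=s+1}^ea_i(2b-a_i)-2a_e(b-h).$$
As $h\le b\le\ell<a_e$, this yields
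$$\sum_{i=s+1}^ea_i(2\ell-a_i)\ge(b-h)(2a_e-b-h)\ge0.$$
Summing over the intervals proves (3).

For (4), let $m=t/2$ and
$$Q(a)=\bar F_1(a)+\frac23\int_1^m(1-\ell^{-3})F_\ell(a)\,d\ell.$$
Integration gives $Q=1$ on $[1,m]$. For $a\ge m$ it gives
$$Q(a)=\frac am-\Big(\frac{2m}3+\frac1{3m^2}\Big)a(a-m),$$
which is decreasing and equals $1-(t^3-2)/6$ at $a=t$. Hence every admissible $\mu$ satisfies
$$0\le\int Q\,d\mu\le1-\frac{t^3-2}6\,\mu([t,\infty)).\qquad\square$$

The next three subsections prepare the converse, Theorem 3.6.

### 3.2 Associated vector sequences

Fix $\kappa\in(0,1)$. A *$\delta$-pattern* consists of positive weights $a_1,\dots,a_L$, Euclidean vectors $g_i$ indexed by a finite set $I\supseteq[L]$, and real *heights* $h_{j,i}$ obeying
$$h_{j+1,i}=h_{j,i}-a_j\langle g_j,g_i\rangle.$$
We require the following for every $j\in[L]$:

- **(P1)** $|h_{j,j}-a_j|<\delta$ and $|h_{j+1,j}|<\delta$.
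- **(P2)** $|h_{j,i}|$ and $|h_{j+1,i}|$ are less than $a_j+\delta$ for all $i\in I$.
- **(P3)** $h_{j,i}$ and $h_{j+1,i}$ lie in $(0,\ a_j-\kappa|a_i-a_j|+\delta)$ for $j<i\le L$.

One should read $h_{j,i}$ as the correlation of the $j$th residual with $g_i$. The *weight distribution* of the pattern is $L^{-1}\sum_i\delta_{a_i}$.

**Lemma 3.2.** *Let $\mathcal U$ be a weakly open set containing an admissible measure $\mu$. There exist $A\ge1$ and $\kappa\in(0,1)$ such that, for every $\delta>0$, some $\delta$-pattern with $I=[L]$ has weights in $[1,A]$, first weight $1$, and weight distribution in $\mathcal U$.*

*Proof.* **Step 1: discretization.** Replacing $a$ by $\min(a,A_0)$ preserves admissibility, since $F_\ell$ decreases on $(\ell,\infty)$. After also rounding down to multiples of $1/N_0$, all integrals in (3) are at least $-O(A_0/N_0)$. To see this, compare with $\int\bar F_{\ell^+}d\mu$, where $\ell^+$ is the first grid point above $\ell$.

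Take $A=(3/2)^J>A_0$. A measure on $\{(3/2)^j:1\le j\le J\}$ whose masses decrease fast enough has $\int F_\ell$ bounded below by a positive constant for $\ell\in[1,A)$. Mix in a little of it, take $N_0$ large, and perturb the masses. We may thus assume that $\mu$ has finitely many rational atoms with rational masses, that its largest atom is $A$, and that
$$\int F_\ell\,d\mu\ge c_0>0\qquad(1\le\ell<A).$$

Choose $\kappa\le1/(4A)$ with $2\kappa A^2<c_0$, and put $\varrho=1+\kappa$. Dilate $\mu$ by an integer $N\ge\max(4,2/\delta)$ that makes its atoms integers. For integers $N\le\ell\le AN$, set
$$\theta(\ell)=\frac{\int_{a\ge\ell}a\,(a-2\varrho(a-\ell))\,d\mu}{\int_{a\ge\ell}a\,d\mu}.$$
The strict inequality at $\ell-1$ and the choice of $\kappa$ give
$$\theta(\ell)>2\varrho\qquad(N<\ell\le AN). \tag{5}$$

**Step 2: runs.** A *run at level $\ell$* is a $2$-pattern with $I=[L]$, integer weights in $[\ell,AN]$, and initial heights
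$$h_{1,i}=e_i:=\ell-\kappa(a_i-\ell)\in[3\ell/4,\ell],$$
for which $T=\sum_ia_ig_i$ satisfies $b_i:=\langle T,g_i\rangle\in(0,\ell]$ for all $i$. Put $s=\sum_ia_i$ and $\theta=\|T\|^2/s$. As an average of the $b_i$, the number $\theta$ lies in $(0,\ell]$.

A single unit vector with weight $\ell$ is a run, which we call the *unit run*. Runs at the same level can be concatenated by placing them in orthogonal subspaces. Indeed, (P2) and (P3) hold across runs because
$$|e_i-b_i|\le\ell,\qquad e_i\le a_j-\kappa|a_i-a_j|. \tag{6}$$
Both $s$ and $s\theta$ add under concatenation.

**Step 3: lowering the level.** We claim that a run at level $\ell>N$ with $\theta>2\varrho$ yields runs at level $\ell-1$ whose weight distributions tend to the original one and whose parameters tend to $\theta-2\varrho$.

By repeating the run, assume that $\ell$ divides $s$. For a large integer $\Lambda$, concatenate $\Lambda^2$ blocks. Each of the first $\Lambda$ and last $\Lambda$ blocks consists of $s/\ell$ unit runs. The others are copies of the given run. Let $T_c$ and $\theta_c$ belong to block $c$, and define
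$$B_{cc'}=\Lambda^{-1}\mathbf 1_{1\le|c-c'|\le\Lambda},\qquad \Theta=\operatorname{diag}(\theta_c),\qquad K=\Theta-\varrho B.$$
Then $K\succeq(\theta-2\varrho)\mathrm{Id}$. In a new orthogonal space, take vectors $\tilde T_c$ with Gram matrix $sK$, and let $T_c^*$ be their dual basis.

For $i$ in block $c$, let $g_i^\perp$ be the component of $g_i$ orthogonal to $T_c$, and set
$$\tilde g_i=g_i^\perp+b_iT_c^*+\sum_{c'}B_{cc'}\big[(\theta_c-b_i)\mathbf 1_{c'>c}-\varrho\big]T_{c'}^*. \tag{7}$$
Summing over block $c$ gives $\sum_ia_i\tilde g_i=s\sum_{c'}K_{cc'}T^*_{c'}=\tilde T_c$. The effect of a complete block on any height can therefore be read exactly from (7).

The rows of $B$ have Euclidean norm $O(\Lambda^{-1/2})$, and $K^{-1}=\Theta^{-1}+\varrho\Theta^{-1}BK^{-1}$. Hence $\langle\tilde g_i,\tilde g_p\rangle=\langle g_i,g_p\rangle+O(\Lambda^{-1/2})$ uniformly. Since blocks have bounded length, the effect of an incomplete block changes by only $o(1)$.

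Use the initial heights $e_i-\varrho$, which are those required at level $\ell-1$. Up to a uniform $o(1)$, the height of $\tilde g_i$ behaves as follows.

- During earlier blocks, it lies in $[e_i-\varrho,e_i]$.
- During its own block $c$, it equals its former value if $c>\Lambda$. If $c\le\Lambda$, its former value, $\ell$ or $0$, is lowered by at most $\varrho$.
- During later blocks, it equals $e_i-[(1-w')b_i+w'\theta_c]+\varrho(w+w'-1)$ for some $w,w'\in[0,1]$. Its modulus is thus at most $\ell+\varrho$.

By (6) and $\varrho\le5/4$, conditions (P1)–(P3) hold for large $\Lambda$. The new $b_i$ equal $\theta-2\varrho$ in the middle blocks and lie in $[\ell-2\varrho,\ell-\varrho]$ in the outer ones. All belong to $(0,\ell-1]$. The outer blocks form a vanishing fraction of the whole, which proves the claim.

**Step 4: induction.** For each $\ell=AN,\dots,N$, there are runs at level $\ell$ whose weight distributions tend to $\mu(\,\cdot\mid a\ge\ell)$ and whose parameters tend to $\theta(\ell)$. For $\ell=AN$, use the unit run. To pass from $\ell$ to $\ell-1$, apply Step 3, as (5) permits. Then concatenate copies of the result with unit runs in the proportions prescribed by $\mu$.

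At level $N$, place one unit run in front of many copies of the resulting run. Finally, divide all weights and heights by $N$. $\square$

### 3.3 Associated rank-one tensors

Given $\omega_1,\dots,\omega_M\in(-1,1)$, choose unit vectors $v_{p,0},v_{p,1}\in\mathbb R^2$ with inner product $\epsilon_p=|\omega_p|^{1/d}$. For $\xi\in V=\mathbb F_2^M$, put
$$v_\xi=\bigotimes_pv_{p,\xi_p}\in\mathbb R^{2^M},\qquad\sigma_\xi=\prod_{p:\,\omega_p\le0}(-1)^{\xi_p},\qquad g_\xi=\sigma_\xi v_\xi^{\otimes d}.$$
We call $(g_\xi)$ a *cube family* with *defect* $\varepsilon=\sum_p\epsilon_p^{2d-2}$. Its Gram matrix,
$$\langle g_\xi,g_\zeta\rangle=\prod_{p:\,\xi_p\ne\zeta_p}\omega_p, \tag{8}$$
is invertible. Let $(P_\xi)$ be the dual basis in the span of the $g_\xi$, and let $m(u)=\max_\xi|\langle v_\xi,u\rangle|$.

The next lemma shows that, on this span, the spectral norm is nearly attained at one of the $v_\xi$.

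**Lemma 3.3.** *Let $c=1/(4d)$. For sufficiently small $\varepsilon$, every unit vector $u$ of any Euclidean space containing the $v_\xi$ satisfies*
$$\sum_\xi|P_\xi(u)|\le1+O(\varepsilon)-c\,(1-m(u)^2), \tag{9}$$
$$\sum_\xi\langle v_\xi,u\rangle^{2d-2}\le1+O(\varepsilon). \tag{10}$$
*The constants depend only on $d$.*

*Proof.* The signs play no role, so we drop them. Let $\Pi(u)=(P_\xi(u))_\xi$. We prove by induction on $M$ that unit vectors of $\mathbb R^{2^M}$ satisfy
$$\|\Pi(u)\|_1\le K_M-c(1-m(u)^2),\qquad K_M=\prod_p(1+C\epsilon_p^{2d-2}).$$
The case $M=0$ is trivial. Split off one coordinate, with vectors $v_0,v_1$ and inner product $\epsilon$. Let $\Pi'$ and $K'$ refer to the other coordinates.

Let $z_0,z_1$ be the contractions of $u$ with $v_0,v_1$. By symmetry, assume $\|z_0\|\ge\|z_1\|$. Writing $u=v_0\otimes z_0+v_0^\perp\otimes z$ and $y=\|z\|$, we have
$$z_1=\epsilon z_0+\sqrt{1-\epsilon^2}\,z,\qquad\|z_0\|^2=1-y^2.$$
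The assumption gives $y^2\le(1+\epsilon)/2$, so $y\le3/4$ for small $\epsilon$. Inverting the $2\times2$ Gram matrix of this coordinate gives
$$(1-\epsilon^{2d})\,\Pi(u)=\big(\Pi'(z_0)-\epsilon^d\Pi'(z_1),\ \ \Pi'(z_1)-\Pi'(\epsilon z_0)\big).$$

Every signed sum of the components of $\Pi'$ has spectral norm at most $K'$. Expanding and using (1), we get
$$\|\Pi'(z_1)-\Pi'(\epsilon z_0)\|_1\le K'[(\epsilon+y)^d-\epsilon^d],\qquad\|\Pi'(z_1)\|_1\le K'(\epsilon+y)^d.$$
By homogeneity, the induction hypothesis, and $1-dy^2/2\le\|z_0\|^d\le1-y^2$,
$$\|\Pi'(z_0)\|_1\le K'(1-y^2)-c(1-m(u)^2)+y^2/8.$$
Since $d\ge3$, we have $y^d\le3y^2/4$. Therefore
$$\begin{aligned}1-y^2+(1+\epsilon^d)(\epsilon+y)^d-\epsilon^d&\le1-y^2/4+O(\epsilon y^2+\epsilon^{d-1}y+\epsilon^{2d})\\&\le1-y^2/8+O(\epsilon^{2d-2}).\end{aligned}$$
Adding the three bounds and using $K'\ge1$ closes the induction.

In a larger space, let $\bar u$ be the projection of $u$ onto $\mathbb R^{2^M}$. Homogeneity gives the bound $(K_M-c)\|\bar u\|^d+c\,m(u)^2\|\bar u\|^{d-2}$, and (9) follows.

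For (10), apply (9) with order $2d-2$ and the same $v_\xi$. All coordinates of $\sum_\xi v_\xi^{\otimes(2d-2)}$ in the corresponding dual basis equal $\prod_p(1+\epsilon_p^{2d-2})$. $\square$

The defect can be small while $\sum_p|\omega_p|$ is large. This leaves enough freedom to reproduce any pattern.

**Lemma 3.4.** *Consider a $\delta$-pattern with $\delta<1$, $I=[L]$ and weights at least $1$. There are $\delta$-patterns with the same $\kappa$, first weight and weight distribution whose vectors form a cube family of arbitrarily small defect. Moreover, the signs $\sigma_\xi$ alternate from each step to the next.*

*Proof.* Let $G$ be the Gram matrix of the pattern. The inequalities are strict, so we may add a small multiple of the identity and assume $G\succ0$.

We construct a cube family and disjoint ordered sets $V_1,\dots,V_L\subset V$ of equal size with the following property. For every initial segment $J$ of $V_j$, with $\vartheta=|J|/|V_j|$, and every $\xi\in V$,
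$$\sum_{\zeta\in J}\langle g_\zeta,g_\xi\rangle\approx\mathbf 1_{\xi\in J}+\vartheta\sum_i(G_{ji}-\mathbf 1_{i=j})\mathbf 1_{\xi\in V_i}. \tag{11}$$
Here $\approx$ denotes a uniform error that can be made arbitrarily small by choosing the parameters $f,D,\Gamma',R$ below, in that order.

**Step 1: a kernel on a group.** Choose a smooth, even, positive function $f$ on $\mathbb R^L$, constant outside a compact set, such that
$$\mathbb Ef(Z)\approx1,\qquad\mathbb E[f(Z)ZZ^\top]\approx G$$
for standard Gaussian $Z$. For instance, cut off the density of $\mathcal N(0,G)$ relative to $\mathcal N(0,\mathrm{Id})$ and add a small constant.

Let $\chi_q$ be independent uniform signs indexed by an array with $L$ rows and $D$ columns. Let $Z^D$ be the vector of row sums divided by $\sqrt D$. Let $\Gamma$ be the group of subsets of the array under symmetric difference, and set
$$\Phi(\gamma)=\mathbb E\Big[f(Z^D)\prod_{q\in\gamma}\chi_q\Big]\Big/\mathbb Ef(Z^D),\qquad\Phi_0=\Phi-\delta_\emptyset.$$
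Then $\Phi(\emptyset)=1$, and $\Phi$ vanishes on sets of odd size. Four finite differences give $\Phi(\gamma)=O(D^{-2})$ uniformly for $|\gamma|\ge4$. For distinct $q,q'$ in rows $i,j$, exchangeability and the central limit theorem give
$$D\,\Phi(\{q,q'\})\approx G_{ij}-\mathbf 1_{i=j}.$$
Thus, for every subset $E$ of row $j$,
$$\sum_{q\in E}\Phi_0(\gamma+\{q\})\approx\begin{cases}\frac{|E|}D(G_{ji}-\mathbf 1_{i=j})&\text{if $\gamma$ is a singleton in row $i$,}\\0&\text{if $\gamma$ is not a singleton.}\end{cases} \tag{12}$$
In the second case, at most three terms are $O(D^{-1})$ and the others are $O(D^{-2})$.

The Fourier transform of $\Phi$ is $f(Z^D)/\mathbb Ef(Z^D)$, which is positive. Hence $\Phi$ is the convolution exponential of a real function $\psi$ on $\Gamma$.

**Step 2: the cube.** Let $\Gamma'$ be a large finite vector space over $\mathbb F_2$, with uniform probability $U$. For each $(\gamma,\gamma')\in\Gamma\times\Gamma'$, take $R$ coordinates $p$ with
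$$\text{label }\pi_p=(\gamma,\gamma'),\qquad\omega_p=\frac{\psi(\gamma)}{R|\Gamma'|}.$$
Add one coordinate with label $0$ and $\omega_p=0$. The defect is $O(R^{-(d-2)/d})$, which tends to zero.

The map $\pi(\xi)=\sum_p\xi_p\pi_p$ is onto $\Gamma\times\Gamma'$, so its fibers have equal size. Because of the extra coordinate, each fiber contains both signs equally often.

By (8), the sum of $\langle g_\zeta,g_\xi\rangle$ over $\zeta\in\pi^{-1}(z)$ is the convolution of all the functions $\delta_0+\omega_p\delta_{\pi_p}$, evaluated at $z+\pi(\xi)$. As $R\to\infty$, this convolution tends to
$$\exp_*(\psi\otimes U)=\delta_0+\Phi_0\otimes U,$$
since $U*U=U$. The term $\delta_0$ accounts for $\zeta=\xi$. The same computation with $|\psi|$ gives
$$\sum_{\zeta\in\pi^{-1}(z),\ \zeta\ne\xi}|\langle g_\zeta,g_\xi\rangle|\le e^{\|\psi\|_1}/|\Gamma'|+o(1). \tag{13}$$

Let $V_j$ be the union of the fibers over $(\{q\},\gamma')$ with $q$ in row $j$. Order it by $q$, then by $\gamma'$, and list each fiber with signs $+,-,+,-,\dots$

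An initial segment has three parts. The first consists of all fibers for $q$ in some set $E$, and is described by (12). The second consists of some fibers for one further $q$, whose terms with $\zeta\ne\xi$ sum to $O(1/D)+o(1)$. The third is part of one fiber, controlled by (13). This proves (11).

**Step 3: the heights.** Go through $V_1,\dots,V_L$ in order, using weight $a_j$ on $V_j$. Give initial height $h_{1,i}$ to the points of $V_i$ and $0$ to all other points. By (11), after a segment $J$ of $V_j$ the height of $\xi$ is, up to an arbitrarily small error,
$$\begin{cases}(1-\vartheta)h_{j,i}+\vartheta h_{j+1,i}&\xi\in V_i,\ i\ne j,\\(1-\vartheta)h_{j,j}+\vartheta(h_{j+1,j}+a_j)-a_j\mathbf 1_{\xi\in J}&\xi\in V_j,\\0&\text{otherwise.}\end{cases}$$
Conditions (P1)–(P3) now follow by convexity from the finitely many strict inequalities of the original pattern. $\square$

### 3.4 Exact deflation sequences

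In a pattern, many vectors are nearly tied at each step. We break these ties by making each subtraction raise the next vector slightly.

**Proposition 3.5.** *Given $d,A,\kappa$, there is $\delta\in(0,1)$ with the following property. Suppose a cube family of defect at most $\delta$ carries a $\delta$-pattern with weights $a_1,\dots,a_k\in[1,A]$ and alternating signs. Then there is a symmetric tensor $X$ whose first $k$ deflation vectors are unique up to sign and whose weights satisfy $|\hat\lambda_j/\hat\lambda_1|=a_j/a_1$.*

*Proof.* Label the points of $V$ used by the pattern as $1,\dots,k$. We choose $\eta>0$ small, then $\tau>0$ small, then $\delta$ small. Constants in $O(\cdot)$ depend only on $d,A,\kappa$. Terms $o(1)$ vanish as $\delta\to0$ for fixed $\eta,\tau$, uniformly in the pattern and its indices.

**Step 1: the unperturbed residuals.** Put $Y_j=\sum_\xi h_{j,\xi}P_\xi$, so that $Y_{j+1}=Y_j-a_jg_j$. By (P2) and (9),
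$$|Y_j(u)|\le a_j\big(1-c(1-m(u)^2)\big)+o(1). \tag{14}$$
Also $\|g_\xi-P_\xi\|=o(1)$, by (9) applied to $\sum_{\zeta\ne\xi}\langle g_\xi,g_\zeta\rangle P_\zeta$.

Consider $Z=Y_j-h_{j,\xi}g_\xi$ along any great circle through $v_\xi$. At angle $|s|\le1/2$ we have $m(u)=\cos s$, because the $v_\zeta$ are pairwise nearly orthogonal. Removing the term $\xi$ from (9) gives
$$|Z(u)|\le a_j(1-c\sin^2s-\cos^ds)+o(1)\le a_j(d/2-c)s^2+o(1).$$
This restriction of $Z$ is a bounded trigonometric polynomial of degree at most $d$. By compactness, its value and first derivative at $0$ are $o(1)$, and
$$|Z''(0)|\le a_j(d-2c)+o(1). \tag{15}$$
In particular,
$$Y_j\cdot v_\xi^{d-1}=\sigma_\xi h_{j,\xi}v_\xi+o(1). \tag{16}$$

**Step 2: the perturbation.** In a new orthogonal space, take unit vectors $p_1,\dots,p_k$ with $\langle p_i,p_{i+1}\rangle=\tau/\eta^2\le1/4$ and all other inner products zero. Their Gram matrix has spectrum in $[1/2,3/2]$. Let $(p_i^*)$ be the dual basis. Put $w_i=v_i+\eta p_i$, $\nu=\|w_i\|^2=1+\eta^2$, and
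$$X_j^0=Y_j+\sum_{i=j}^ka_i\sigma_i\big(w_i^{\otimes d}-v_i^{\otimes d}\big).$$
Then $X_{j+1}^0=X_j^0-a_j\sigma_jw_j^{\otimes d}$. Moreover $\|X_j^0-Y_j\|=O(\eta)$. Indeed, the terms linear in $\eta$ are bounded by Cauchy–Schwarz and (10), and the others by $\sum_i\langle p_i,u\rangle^2\le3/2$.

Taking $u=v_\xi$ in (10) gives
$$\sum_{\zeta\ne\xi}\langle v_\zeta,v_\xi\rangle^{2d-2}=o(1). \tag{17}$$
For $l\ne i$ we have $\langle w_l,w_i\rangle=\langle v_l,v_i\rangle+\tau\mathbf 1_{|l-i|=1}$. With (16) and (17), this gives, for $j\le i\le k$,
$$\sigma_iX_j^0\cdot w_i^{d-1}=a_i\nu^{d-1}w_i+(h_{j,i}-a_i)v_i+O(\tau^{d-1})+o(1). \tag{18}$$
By (P1), the errors $y_i=X_i^0\cdot w_i^{d-1}-\sigma_ia_i\nu^{d-1}w_i$ are $O(\tau^{d-1})+o(1)$.

We cancel these errors with the symmetric tensor $H$ defined by
$$H(u)=\sum_i\langle p_i^*,u\rangle^{d-1}\langle z_i,u\rangle,\qquad z_i=-\eta^{1-d}\Big(d\,y_i-\frac{d-1}\eta\langle y_i,w_i\rangle p_i^*\Big).$$
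Since $d-1\ge2$, differentiation gives $H\cdot w_i^{d-1}=-y_i$ and $H\cdot v_\xi^{d-1}=0$. Also $\|H\|=O(\max_i\|z_i\|)\le\eta$ when $\tau$ and $\delta$ are small.

Set $X_j=X_j^0+H$ and $X=X_1$. Then $\|X_j-Y_j\|=O(\eta)$, and (18) remains valid for $X_j$. The unit vector $\hat w_j=w_j/\sqrt\nu$ is an exact eigenvector of $X_j$ with eigenvalue $\sigma_ja_j\nu^{d/2}$. Subtracting the corresponding rank-one term gives $X_{j+1}$. It remains to show that $\pm\hat w_j$ are the only maximizers of $|X_j|$.

**Step 3: localization.** Let $u$ be a maximizer, so $|X_j(u)|\ge a_j\nu^{d/2}$. By (14), after possibly changing its sign, $u$ lies within $O(\sqrt\eta)$ of some $v_\xi$. Thus $|h_{j,\xi}|\ge a_j-O(\sqrt\eta)$, and $X_j(u)$ has the sign $\varsigma$ of $\sigma_\xi h_{j,\xi}$.

By (15), the second derivative of $\varsigma Y_j$ along any great circle at $v_\xi$ is at most
$$-d|h_{j,\xi}|+a_j(d-2c)+o(1)\le-2c+O(\sqrt\eta).$$
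By (1), the spherical Hessian of $\varsigma X_j$ is then at most $-c$ throughout a cap of radius $O(\sqrt\eta)$ about $v_\xi$. We take this cap to contain $u$, and also $\hat w_\xi$ when $\xi\in[k]$. For every $z$ in the cap,
$$|X_j(u)|\le\varsigma X_j(z)+\frac1{2c}\|\operatorname{grad}X_j(z)\|^2, \tag{19}$$
where $\operatorname{grad}$ is the spherical gradient.

**Step 4: excluding the competitors.** Suppose first that $\xi\notin\{j,\dots,k\}$. By (16) and (17), $X_j\cdot v_\xi^{d-1}=\sigma_\xi h_{j,\xi}v_\xi+o(1)$. Taking $z=v_\xi$ in (19) gives $|X_j(u)|\le a_j+o(1)<a_j\nu^{d/2}$, a contradiction.

Suppose next that $\xi=i$ with $j<i\le k$. Put $\Delta=a_j+\delta-h_{j,i}$. By (P3), $\varsigma=\sigma_i$ and $\kappa|a_i-a_j|\le\Delta\le A+1$. Since $\sigma_{i-1}\sigma_i=-1$,
$$\begin{aligned}\sigma_iX_j(w_i)&=a_i\nu^d+\sum_{l=j}^{i-1}a_l\sigma_l\sigma_i\langle w_l,w_i\rangle^d\\&=a_i\nu^d+h_{j,i}-h_{i,i}-a_{i-1}\tau^d+o(1)\\&=a_j\nu^d+(a_i-a_j)(\nu^d-1)-\Delta-a_{i-1}\tau^d+o(1)\\&\le a_j\nu^d-\Delta/2-\tau^d+o(1).\end{aligned}$$
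By (18), the spherical gradient at $\hat w_i$ is $O(\eta\Delta+\tau^{d-1})+o(1)$. Hence (19) gives
$$|X_j(u)|\le a_j\nu^{d/2}-\nu^{-d/2}(\Delta/2+\tau^d)+O(\eta^2\Delta^2+\tau^{2d-2})+o(1).$$
Since $2d-2>d$, our order of choices makes this less than $a_j\nu^{d/2}$, again a contradiction.

Therefore $\xi=j$. By strict concavity, $\hat w_j$ is the only critical point in the cap, so $u=\hat w_j$. $\square$

### 3.5 Limiting weight distributions

**Theorem 3.6.** *Fix $d\ge3$. The weak closure of the set of overshoot distributions $\mu_k(S)$, over all dimensions, symmetric tensors $S\ne0$ and $k\ge1$, is exactly the set of admissible measures. In particular, for every $t\ge2$, the right side of (4) is the supremum of its left side.*

*Proof.* One inclusion follows from Theorem 3.1 and closedness. Conversely, let $\mathcal U$ be a weakly open set containing an admissible measure. Take $A,\kappa$ from Lemma 3.2, then $\delta$ from Proposition 3.5. Lemmas 3.2 and 3.4 supply a pattern to which the proposition applies. The resulting tensor has $\mu_k(X)\in\mathcal U$.

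For optimality, let $s>t$ and consider the probability measure
$$\frac6{s^3-2}\Big(\delta_s+\frac{s^3}{2a^4}\mathbf 1_{[1,s/2]}(a)\,da\Big).$$
Its integral of $F_\ell$ is zero for $\ell\le s/2$ and nonnegative for larger $\ell$, so it is admissible. It gives mass $6/(s^3-2)$ to the open set $(t,\infty)$ when $s\le2t$. Apply the portmanteau theorem and let $s\downarrow t$. $\square$

These examples persist in the presence of noise.

**Corollary 3.7.** *Let $\mathcal U$ be a weakly open set containing an admissible measure. There exist integers $k\le r$, nonzero weights $\beta_i$, and a positive definite correlation matrix $(\alpha_{ij})$ with nonzero entries, all independent of $n$, such that the model (2) satisfies*
$$\mathbb P\big(\mu_k(S)\in\mathcal U\big)\longrightarrow1\qquad(n\to\infty).$$
*For odd $d$, the $\beta_i$ can be taken positive.*

*Proof.* Let $X$, in dimension $n_0$, be the tensor just constructed. We claim that there is $\varepsilon_0>0$ such that $\|S'-X\|\le\varepsilon_0$ implies $\mu_k(S')\in\mathcal U$ in every dimension $n\ge n_0$.

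Indeed, suppose $\|S'_j-X_j\|\to0$ along a sequence of tensors. Maximizers of $|S'_j|$ then nearly maximize $|X_j|$. By compactness and uniqueness, their projections onto $\mathbb R^{n_0}$ converge, up to sign, to $\hat w_j$. This is a unit vector, so the maximizers themselves converge. The weights therefore converge and $\|S'_{j+1}-X_{j+1}\|\to0$. Induction on $j\le k$ proves the claim.

Write $X$ as a sum of $r\ge k$ nonzero symmetric rank-one terms, splitting a term if necessary. Perturb their unit vectors in $\mathbb R^{n_0+r}$ to make them linearly independent and pairwise non-orthogonal, changing $X$ by at most $\varepsilon_0/2$. Multiply the weights by $\beta=2C_d/\varepsilon_0$. On the event $\|W\|\le C_d\sqrt n$, we have $\|S/\beta-X\|\le\varepsilon_0$. The result follows because $\mu_k$ is invariant under scaling and rotation. For odd $d$, signs can be absorbed into the $x_i$. $\square$

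## 4 Discussion

Two admissible measures illustrate Theorem 3.6. The point mass $\delta_t$ is admissible exactly for $1\le t\le2$. Deflation can thus spend almost all of its steps near twice its first weight, and no higher level can be sustained in this sense. The Pareto law $3a^{-4}\,da$ on $[1,\infty)$ satisfies (3) with equality for every $\ell$. Together with (4), it shows that, for $p>0$,
$$\sup_{S,\,k}\ \frac1k\sum_{i\le k}\Big|\frac{\hat\lambda_i}{\hat\lambda_1}\Big|^p<\infty\quad\Longleftrightarrow\quad p<3.$$

The proof of Theorem 3.1 uses only the greedy rule, so it applies to matching pursuit in any dictionary. By (1), our symmetric sequences are also valid sequences of asymmetric deflation. The same characterization therefore holds in both settings, and symmetric cubic tensors already exhibit every limiting overshoot distribution that a general dictionary allows.

For estimation, Corollary 3.7 means that the weights of a correlated spiked model cannot in general be read as a ranked list of signal strengths, even at high signal-to-noise ratio. This is a worst-case statement: our examples have very large rank, and we make no such claim for two or three spikes. Two questions remain open. One is the growth of a single weight, for which (4) gives $|\hat\lambda_k|\le(6k+2)^{1/3}|\hat\lambda_1|$; we do not claim that this exponent is optimal. The other is to characterize the joint distribution of the weights above and below $|\hat\lambda_1|$.
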